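\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\rm T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ISR}{\operatorname{ISR}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\BQ}{\widehat{B}_{\rm QML}}

\begin{document}

\title{Asymptotic Completeness of One-Step Gaussian Quasi-Maximum Likelihood Estimates for Well-Conditioned Gaussian Independent Vector Analysis}
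\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Independent Vector Analysis (IVA), a Gaussian Quasi-Maximum Likelihood Estimate (QMLE) separates the sources using guessed covariance matrices. We ask whether any blind method can do better, in particular when the datasets are too numerous for the covariances to be estimated consistently. We consider a fixed number of temporally white Gaussian sources and a number of datasets at most proportional to the sample size $T$. The covariances are well conditioned and satisfy uniform identifiability and connectivity conditions. Performance is measured by the truncated Interference-to-Source Ratio (ISR), in the worst case over the mixing matrices. We prove that, for large $T$, every estimate is dominated, simultaneously at all such covariances, by a randomized, cross-fitted, one-step Gaussian QMLE that learns its guess from the data and uses $\varepsilon T$ additional samples. Under an arbitrary prior on the covariances, the optimal ISR is asymptotically the induced Cram\'er-Rao Lower Bound (iCRLB) evaluated at the posterior mean covariances. Over an arbitrary subclass of covariances, the minimax excess over the true iCRLB has the order of the minimax error of covariance estimation, divided by $T$. The last two statements hold up to an arbitrarily small relative change of the sample size and an arbitrarily small multiple of $1/T$. In a closed-form example with as many datasets as samples, the best blind estimate is $4.1$ dB above the iCRLB.
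\end{abstract}

\section{Introduction}

Independent Vector Analysis (IVA) \cite{kim,and12,and14} separates $M$ datasets jointly. Each dataset consists of $T$ samples of $K$ linear mixtures of independent sources, and corresponding sources in different datasets may be dependent. When the sources are Gaussian with known covariances (the ``semi-blind'' scenario), the likelihood equations form the extended ``Sequentially Drilled'' Joint Congruence (SeDJoCo) problem. The benchmark for the Interference-to-Source Ratio (ISR) is then the induced Cram\'er-Rao Lower Bound (iCRLB) \cite{and14,sedjoco}.

When the covariances are unknown, one may insert a guess into these equations. The result is a Gaussian Quasi-Maximum Likelihood Estimate (QMLE), an approach that goes back to Pham and Garat \cite{pham}. Weiss, Cheema, Haardt and Yeredor \cite{weiss} derived its first-order ISR for a given guess and fixed $M$, and identified the iCRLB as the performance of a correct guess. Their analysis evaluates the estimates within this family. It leaves open how the guess should be chosen, and whether anything is lost by using the family at all.

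For fixed $M$ the answer is classical. The source model can be estimated consistently, and a blind estimate then matches the semi-blind one \cite{pham,and12,chen}. The standard theory of one-step and cross-fitted estimates \cite{schick,dml} also rests on consistent estimation of the nuisance parameters. However, there are about $KM^2/2$ unknown covariances and only $KMT$ observations, so consistency is generally lost when $M$ is comparable to $T$. For $KM>T$ the observed signals are linearly dependent and the blind Gaussian likelihood is unbounded. Degradation of IVA as datasets are added is a recognized practical difficulty \cite{vu}. Recent high-dimensional theory \cite{auddy,bi} concerns a different regime, namely a single mixing matrix of growing size.

We answer both questions for $M=O(T)$, without assuming that the covariances can be learned. Throughout, $K$ is fixed, the sources are Gaussian and temporally white, and the covariances belong to a class $\cC$ defined by three uniform non-degeneracy conditions (Section \ref{sec:model}). Our contributions are the following.
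\begin{itemize}
\item Completeness of the Gaussian QML approach (Theorem \ref{thm:complete}): For large $T$ and any estimate based on $T$ samples, some randomized, cross-fitted, one-step Gaussian QMLE based on $(1+\varepsilon)T$ samples has no larger ISR at \emph{every} covariance in $\cC$. The design of a blind separator thus reduces to the design of a covariance estimate.
\item The bound that replaces the iCRLB (Theorem \ref{thm:bayes}): For any prior on $\cC$, the optimal ISR is asymptotically the iCRLB at the posterior mean covariances, computed from $(1\pm\varepsilon)T$ unmixed samples. The prior need not be smooth, invariant or independent across sources.
\item The cost of blindness (Theorem \ref{thm:price}): On any subclass of $\cC$, the minimax excess over the iCRLB is comparable to the minimax error of covariance estimation from $(1\pm\varepsilon)T$ unmixed samples, divided by $T$. Up to this margin in the sample size, consistent covariance estimation is \emph{necessary} as well as sufficient for attaining the iCRLB uniformly.
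\end{itemize}

The main step (Lemma \ref{lem:score}) shows that, after the unknown covariance is integrated out, the score of a new sample is nearly that of a single Gaussian distribution, even if the posterior does not concentrate. Its proof combines three known devices: Stein kernels \cite{lnp}, averaging over the amount of revealed data \cite{montanari}, and unbiased estimation of polynomials in a covariance matrix \cite{kong}. We also use Wald's passage from Bayes rules to complete classes \cite{wald}, the van Trees argument \cite{gill}, and cross-fitting \cite{schick,dml}. The initialization adapts the commutant method of \cite{maehara}. As in \cite{bi}, it multiplies covariances from independent splits to avoid a bias.

Section \ref{sec:form} defines the model and the estimates. Section \ref{sec:analysis} contains the analysis and the theorems, Section \ref{sec:example} gives a closed-form example, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

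\subsection{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $\ell^q$-norm, and $|X|_1$ for the sum of the absolute entries of $X$. The Hadamard product is $\circ$ and mutual information is $\MI$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $M$, the sample size or the prior. A matrix is ``bounded'' if its spectral norm is $\lesssim1$.

Vectors in $\R^{KM}$ are indexed by pairs $(k,m)$. A $KM\times KM$ matrix is \emph{source-wise} if its entry $((k,m),(j,m'))$ vanishes for $k\ne j$, and its $M\times M$ blocks are then denoted $X_k$. It is \emph{dataset-wise} if that entry vanishes for $m\neq m'$, and its $K\times K$ blocks are then denoted $X^{(m)}$. Let $d\triangleq MK(K-1)$. The vector $\off(X)\in\R^d$ lists the entries $((k,m),(j,m))$ with $k\ne j$. For $\theta\in\R^d$, we denote its sub-vectors by $\theta_{kj}\in\R^M$, and $\Theta$ is the dataset-wise matrix with zero diagonal and $\off(\Theta)=\theta$.

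Let $S$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors in dimension $p=O(n)$, with $\Sigma$ bounded. We use three known facts.
\begin{itemize}
\item[(G1)] $\operatorname{Var}\Tr(QS)\lesssim\|Q\|_F^2/n$ for fixed $Q$. Also $\E\|S\|^2\lesssim1$, and $\|S\|\lesssim 1$ with probability tending to one.
\item[(G2)] If $f$ is a polynomial of fixed degree in Gaussian variables, with values in a normed space, then $(\E\|f\|^q)^{1/q}\lesssim\E\|f\|$ for each fixed $q$ \cite[Sec.~3.2]{pena}.
\item[(G3)] For fixed symmetric $Q$, $\E\|Q\circ(S-\Sigma)\|\lesssim\|Q\|\,n^{-1/2}\log^3(2p)$ \cite{levina}.
\end{itemize}

\section{Problem Formulation and the Solution}\label{sec:form}

\subsection{Gaussian IVA with Many Datasets}\label{sec:model}

We observe
\begin{equation}
x[t]=As[t]\in\R^{KM},\qquad t=1,\dots,T,
\end{equation}
where $A$ is dataset-wise and invertible, and the $s[t]$ are independent $\mathcal N(0,C)$ vectors with $C$ source-wise. Thus $A^{(m)}$ mixes the $m$-th dataset, and $C_k$ is the covariance of the $k$-th Source Component Vector (SCV) $s_k[t]\in\R^M$. Both $A$ and $C$ are unknown.

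For symmetric source-wise $P$ and $C$, define the $d\times d$ matrices $H$ and $F$ by
\begin{equation}\label{eq:H}
H(P,C)\theta\triangleq\off\big(P(\Theta C+C\Theta^\tp)\big),\qquad F(C)\triangleq H(C^{-1},C).
\end{equation}
Explicitly,
\begin{equation}\label{eq:F}
(F(C)\theta)_{kj}=(C_k^{-1}\circ C_j)\theta_{kj}+\theta_{jk},\qquad
\theta^\tp F(C)\theta=\tfrac12\big\|C^{-1/2}(\Theta C+C\Theta^\tp)C^{-1/2}\big\|_F^2 .
\end{equation}
This is the semi-blind Fisher information per sample for the interference coefficients \cite{and14,sedjoco}.

Fix $K\ge2$, $\kappa\geq1$, $\gamma>0$ and $c_0>0$, and assume $2\le M\le c_0T$. The class $\cC$ consists of all $C$ such that:
\begin{itemize}
\item[(A1)] $\kappa^{-1}I\preceq C\preceq\kappa I$;
\item[(A2)] $F(C)\succeq\gamma I$;
\item[(A3)] $\sum_{m,m'}C_{k,mm'}^2(g_m-g_{m'})^2\ge\gamma\|g\|^2$ for every $k$ and every $g\in\R^M$ with zero sum.
\end{itemize}
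Condition (A2) is uniform identifiability. Condition (A3) says that each SCV links the datasets through a graph with a spectral gap, and it is used only for the initialization.

For a dataset-wise estimate $\hB$ of $A^{-1}$, possibly randomized, let $G=\hB A$ and
\begin{equation}\label{eq:isr}
\ISR(\hB,C)\triangleq\sup_A\ \E\Bigg[\frac1d\min_\pi\sum_{m=1}^M\sum_{k\ne j}\min\Bigg\{1,\bigg(\frac{G^{(m)}_{\pi(k)j}}{G^{(m)}_{\pi(k)k}}\bigg)^2\Bigg\}\Bigg].
\end{equation}
The permutation $\pi$ is common to all datasets, and a term with zero denominator counts as $1$. For unit-power sources the expectation is the total normalized ISR of \cite{weiss}, apart from the labeling and the truncation at $1$. The supremum is redundant for equivariant estimates. The corresponding iCRLB is $\cB(C)/T$, where
\begin{equation}
\cB(C)\triangleq d^{-1}\Tr F(C)^{-1}.
\end{equation}

\subsection{The Cross-Fitted Gaussian QMLE}\label{sec:qmle}

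We first need a blind starting point.

\begin{lem}[Pilot estimate]\label{lem:pilot}
Let $b\to\infty$ and $M=O(b)$. There is a randomized estimate $\widetilde B$, based on $b$ samples, such that $\widetilde BA$ does not depend on $A$ and the following holds uniformly in $C\in\cC$. With probability $1-O(b^{-2})$, $\widetilde BA$ coincides with a random matrix $G=J(I+\Theta)D$, where $J$ applies the same permutation to every dataset, $D$ is diagonal, and
\begin{equation}\label{eq:pilot}
\|D^{\pm1}\|\le3\sqrt\kappa,\qquad\|\theta\|_\infty\le b^{-2/5},\qquad\E\|\theta\|_4^4\lesssim M/b^2 .
\end{equation}
Given $C$, the matrix $G$ is independent of all other samples. If $C$ is drawn from any prior on $\cC$, then $\MI(G;C)\lesssim M\log b$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:pilot}.
\end{IEEEproof}

A \emph{guess rule} of size $n$ maps $n$ vectors in $\R^{KM}$ to a symmetric source-wise matrix with spectrum in $[(6\kappa)^{-2},(6\kappa)^2]$. Let $\varphi(x)\triangleq1/\max(x,\gamma_0)$, where $\gamma_0>0$ is a constant fixed after Lemma \ref{lem:cond}. Applied to a symmetric matrix, $\varphi$ is a safeguarded inverse. Split the samples into blocks $0,1,\dots,V$ of length $b$, and take a guess rule of size $n\le(V-1)b$. The estimate is computed as follows:
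\begin{enumerate}
\item Compute $\widetilde B$ from block $0$, and set $y[t]=\widetilde Bx[t]$ in the other blocks.
\item For $f=1,\dots,V$, obtain the guess $\check C_f$ by applying the rule to the first $n$ vectors $y[t]$ outside blocks $0$ and $f$.
\item Compute
\begin{equation}\label{eq:step}
\hth=\frac1V\sum_{f=1}^V\varphi\big(F(\check C_f)\big)\,r_f,\qquad r_f\triangleq\frac1b\sum_{t\in\text{block }f}\off\big(\check C_f^{-1}y[t]y[t]^\tp\big).
\end{equation}
\item Clip the entries of $\hth$ to $[-b^{-2/5},b^{-2/5}]$ and return $\BQ=(I-\widehat\Theta)\widetilde B$.
\end{enumerate}
The entries of $r_f$ are the off-diagonal residuals, at $\widetilde B$, of the extended SeDJoCo equations of block $f$ with presumed covariances $\check C_f$. So \eqref{eq:step} averages one Fisher scoring step for each of these $V$ systems. We call $\BQ$ a \emph{cross-fitted QMLE}. The guess rule may be drawn at random from a finite list, independently of the data. Apart from the block sizes, the rule is the only design choice. By Lemma \ref{lem:pilot}, $\BQ A$ does not depend on $A$.

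\section{Analytical Performance Analysis}\label{sec:analysis}

\subsection{The Score under an Unknown Covariance}

Let $\Sigma$ be a random $p\times p$ covariance matrix with $\Sigma$ and $\Sigma^{-1}$ bounded. Given $\Sigma$, let $y_0,y_1,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors, and define
\begin{equation}
\Sigma_n\triangleq\E[\Sigma\mid y_1,\dots,y_n],\qquad\psi_n\triangleq\E[\Sigma^{-1}y_0\mid y_0,\dots,y_n],\qquad v_n\triangleq\psi_n-\Sigma_n^{-1}y_0 .
\end{equation}
Here $-\psi_n$ is the exact score of $y_0$ given $y_1,\dots,y_n$, while $-\Sigma_n^{-1}y_0$ is the Gaussian quasi-score with the guess $\Sigma_n$.

\begin{lem}[The exact score is nearly a Gaussian quasi-score]\label{lem:score}
If $N\to\infty$ and $p=O(N)$, then $N^{-1}\sum_{n<N}\E\|v_n\|^2=o(p)$, uniformly in the law of $\Sigma$.
\end{lem}

\begin{lem}[Small side information is immaterial]\label{lem:side}
In the setting of Lemma \ref{lem:score}, let $Z$ be conditionally independent of the $y_i$ given $\Sigma$, with $\MI(Z;y_1,\dots,y_N)=o(pN)$. Then
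\[
\frac1N\sum_{n<N}\E\big\|\E[\Sigma\mid Z,y_1,\dots,y_n]-\Sigma_n\big\|_F^2=o(p).
\]
\end{lem}
\begin{IEEEproof}[Proof of both lemmas]
See Appendix \ref{app:score}.
\end{IEEEproof}

We shall take $Z$ to be a mixing matrix, which has only $O(M)$ entries. Lemma \ref{lem:side} then says that the mixtures give as good a guess as the sources themselves.

\subsection{The iCRLB at the Posterior Mean}

Let $C$ be drawn from a prior $\Pi$ on $\cC$, and let $\hC_n\triangleq\E[C\mid s[1],\dots,s[n]]$. This matrix satisfies (A1). Condition (A2) is not preserved under averaging, but a weaker form of it survives.

\begin{lem}[The posterior mean is identifiable]\label{lem:cond}
There is $\gamma_1\in(0,\gamma]$, depending only on $K,\kappa,\gamma,c_0$, such that $\Pr\{F(\hC_n)\succeq\gamma_1I\}\to1$ as $n\to\infty$, uniformly in $\Pi$ and $M\le2c_0n$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:pilot}.
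\end{IEEEproof}

Set $\gamma_0\triangleq\gamma_1/(81\kappa^2)$ and
\begin{equation}
\beta_\Pi(n)\triangleq d^{-1}\E\Tr\varphi\big(F(\hC_n)\big),\qquad\mmse_\Pi(n)\triangleq M^{-1}\E\|C-\hC_n\|_F^2 .
\end{equation}
Thus $\beta_\Pi(n)$ is the mean of $\cB(\hC_n)$, safeguarded on an event of vanishing probability. Note that $\beta_\Pi(n)\asymp1$.

\begin{prop}[Matching bounds]\label{prop:main}
Fix $V\ge8$, and let $b\to\infty$ with $M\le2c_0(V-2)b$. For every prior $\Pi$ on $\cC$ there is an $n$ with $(V-2)b\le n<(V-1)b$ such that:
\begin{itemize}
\item[(a)] every estimate based on at most $n$ samples has $n\int\ISR(\hB,C)\,d\Pi\ge\beta_\Pi(n)-o(1)$;
\item[(b)] some cross-fitted QMLE with parameters $V,b,n$ has $Vb\int\ISR(\BQ,C)\,d\Pi\le\beta_\Pi(n)+o(1)$;
\item[(c)] $c_1\mmse_\Pi(n)-o(1)\le\beta_\Pi(n)-\int\cB\,d\Pi\le c_2\mmse_\Pi(n)+o(1)$.
\end{itemize}
The $o(1)$ terms are uniform in $M$, $\Pi$ and $\hB$. The constants $c_1,c_2>0$ depend only on $K,\kappa,\gamma,c_0$.
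\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:main}. The guess in (b) is the posterior mean of the SCV covariances of the pilot's outputs.
\end{IEEEproof}

\subsection{The Resulting Optimality in the Context of IVA}

In the three theorems below, $\varepsilon\in(0,1)$ is arbitrary, $T\ge T_0(\varepsilon,K,\kappa,\gamma,c_0)$, and $2\le M\le c_0T$. Infima over $\hB$ range over all estimates based on $T$ samples.

\begin{thm}[Completeness of the Gaussian QML approach]\label{thm:complete}
For every estimate $\hB$ based on $T$ samples there is a cross-fitted QMLE, based on at most $(1+\varepsilon)T$ samples, such that
\[
\ISR(\BQ,C)\le\ISR(\hB,C)\qquad\text{for all }C\in\cC .
\]
\end{thm}

\begin{thm}[The optimal blind ISR]\label{thm:bayes}
For every prior $\Pi$ on $\cC$,
\[
\min_{T\le n\le(1+\varepsilon)T}\beta_\Pi(n)-\varepsilon\ \le\ T\inf_{\hB}\int\ISR(\hB,C)\,d\Pi\ \le\max_{(1-\varepsilon)T\le n\le T}\beta_\Pi(n)+\varepsilon .
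\]
A cross-fitted QMLE achieves the upper bound.
\end{thm}

For a nonempty $\cK\subseteq\cC$, let $\rho_\cK(n)\triangleq\inf_{\check C}\sup_{C\in\cK}M^{-1}\E\|\check C-C\|_F^2$, where $\check C$ ranges over all functions of $n$ \emph{unmixed} samples.

\begin{thm}[The cost of blindness]\label{thm:price}
For every nonempty $\cK\subseteq\cC$,
\[
c_1\rho_\cK\big(\lceil(1+\varepsilon)T\rceil\big)-\varepsilon\ \le\ \inf_{\hB}\sup_{C\in\cK}\big[T\ISR(\hB,C)-\cB(C)\big]\ \le\ c_2\rho_\cK\big(\lfloor(1-\varepsilon)T\rfloor\big)+\varepsilon .
\]
A cross-fitted QMLE achieves the upper bound.
\end{thm}

\begin{IEEEproof}[Proof of Theorems \ref{thm:complete}--\ref{thm:price}]
If $\mathcal R$ is a convex, bounded, uniformly equicontinuous family of functions on a totally bounded set, then
\begin{equation}\label{eq:minimax}
\inf_{h\in\mathcal R}\sup_Ch(C)=\sup_\Pi\inf_{h\in\mathcal R}\int h\,d\Pi ,
\end{equation}
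with $\Pi$ ranging over finitely supported priors. This follows by restricting to a fine finite net and separating two convex sets. For fixed $M,V,b$, the ISR functions of cross-fitted QMLEs form such a family. It is convex because the rule may be randomized and the expectation in \eqref{eq:isr} does not depend on $A$. All ISR functions at a fixed sample size are uniformly equicontinuous, because the loss lies in $[0,1]$ and the law of the sources is uniformly continuous in $C$ in total variation.

For Theorem \ref{thm:complete}, choose $V\geq8$ with $(V+1)/(V-2)<1+\varepsilon$, and let $b=\lceil T/(V-2)\rceil$. Then $T\le n<(V-1)b$. By (a) and (b), each prior admits a cross-fitted QMLE with
\[
\int\big[\ISR(\BQ,C)-\ISR(\hB,C)\big]d\Pi\le\frac{\beta_\Pi(n)+o(1)}{Vb}-\frac{\beta_\Pi(n)-o(1)}{(V-1)b}.
\]
Since $\beta_\Pi(n)\gtrsim1$, for large $T$ the right side is at most a negative number that does not depend on $\Pi$. Now apply \eqref{eq:minimax} to the functions $\ISR(\BQ,\cdot)-\ISR(\hB,\cdot)$.

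For the other two theorems, take $V$ large. Use $b=\lceil T/(V-2)\rceil$ for the lower bounds and $b=\lfloor T/(V+1)\rfloor$ for the upper bounds. In both cases $n/T$ and $Vb/T$ are $1+O(1/V)$. Since $\beta_\Pi\le1/\gamma_0$, Theorem \ref{thm:bayes} follows from (a) and (b).

The upper bound of Theorem \ref{thm:price} follows from (b), (c), \eqref{eq:minimax} and $\mmse_\Pi(n)\le\rho_\cK(\lfloor(1-\varepsilon)T\rfloor)$. For the lower bound, apply \eqref{eq:minimax} to randomized covariance estimates with values satisfying (A1); by convexity, these have minimax risk $\rho_\cK$. This gives $\rho_\cK(N)=\sup_\Pi\mmse_\Pi(N)$ over priors on $\cK$. Take $N=\lceil(1+\varepsilon)T\rceil$, and use (a), (c) and $\mmse_\Pi(n)\ge\mmse_\Pi(N)$.
\end{IEEEproof}

The sample covariance gives $\rho_\cC(n)\lesssim M/n$. Hence the iCRLB is attainable uniformly on $\cC$ whenever $M=o(T)$. The next section shows that this range cannot be enlarged in general.

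\section{A Closed-Form Example}\label{sec:example}

Let $C_k=a(Z_kZ_k^\tp)^{-1}$, where the $Z_k$ are independent $M\times\nu$ standard Gaussian matrices and $a=\nu-M-1$. Let $M/\nu\to r\in(0,1)$. Asymptotically, every source has unit power, and a fraction $r$ of that power is predictable from the other datasets.

\begin{cor}[Exact gap from the iCRLB]\label{cor:iw}
For suitable $\kappa,\gamma$ depending on $r$, $\Pr\{C\in\cC\}\to1$. Let $\Pi$ be the law of $C$ conditioned on $\cC$, and let $M/T\to c\in(0,c_0)$. Then
\[
T\inf_{\hB}\int\ISR(\hB,C)\,d\Pi\to\frac{e_c}{1-e_c^2},\qquad\int\cB\,d\Pi\to\frac{e_0}{1-e_0^2},\qquad\text{where }e_c\triangleq1-\frac{r^2}{r+c(1-r)} .
\]
The first limit is approached, for large $V$, by the cross-fitted QMLE with the shrinkage guess $\check C_k=(aI+\sum_ty_k[t]y_k[t]^\tp)/(a+n)$, with its eigenvalues clipped to the admissible interval.
\end{cor}
\begin{IEEEproof}
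See Appendix \ref{app:iw}.
\end{IEEEproof}

For $r=1/2$, the limiting iCRLB is $2/(3T)$, and the formula gives the following values.
\begin{center}
\begin{tabular}{l|ccc}
$M/T$ & $1/4$ & $1$ & $4$\\\hline
$T\times$ optimal blind ISR & $15/16$ & $12/7$ & $90/19$\\
Gap from the iCRLB [dB] & $1.5$ & $4.1$ & $8.5$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

For white Gaussian sources satisfying (A1)--(A3), with $K$ fixed and $M=O(T)$, restricting attention to cross-fitted Gaussian QMLEs costs only an arbitrarily small fraction of the samples. This holds even when the covariances cannot be learned. In that case the iCRLB is not uniformly attainable, and the attainable bound is obtained by evaluating it at the posterior mean.

The results concern a single scoring step, rather than an exact root of the extended SeDJoCo equations. The guess rule of Theorem \ref{thm:complete} comes from a minimax argument and need not be efficiently computable. Growing $K$, temporal correlation and non-Gaussian sources are not covered.

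\appendices

\section{Proofs of Lemmas \ref{lem:score} and \ref{lem:side}}\label{app:score}

\subsection{Proof of Lemma \ref{lem:score}}

A bar denotes the average over $0\le n<N$. Let $\Gamma_n\triangleq\operatorname{Cov}(\Sigma^{-1}y_0\mid y_0,\dots,y_n)$. Differentiating Bayes' formula in $y_0$ gives
\[
\nabla v_n=\E[\Sigma^{-1}\mid y_0,\dots,y_n]-\Sigma_n^{-1}-\Gamma_n .
\]
Also, $\Sigma_nv_n=\E[(\Sigma_n-\Sigma)\Sigma^{-1}y_0\mid y_0,\dots,y_n]$. Gaussian integration by parts in $y_0$, given $\Sigma$ and $y_1,\dots,y_n$, yields
\[
\E\,v_n^\tp\Sigma_nv_n=\E\,v_n^\tp(\Sigma_n-\Sigma)\Sigma^{-1}y_0=\E\Tr\big((\Sigma_n-\Sigma)\nabla v_n\big).
\]
In the last expression $\Sigma$ may be replaced by $\E[\Sigma\mid y_0,\dots,y_n]$. Put $\delta_n\triangleq\E\|\Sigma_{n+1}-\Sigma_n\|_F^2$. Since $\Sigma_n$ is a martingale, $\sum_n\delta_n\le\E\|\Sigma\|_F^2\lesssim p$. By exchangeability and the Cauchy-Schwarz inequality,
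\begin{equation}\label{eq:stein}
\overline{\E\|v_n\|^2}\lesssim(p/N)^{1/2}\Big(p+\overline{\E\|\Gamma_n\|_F^2}\Big)^{1/2}.
\end{equation}
We have $\|\Gamma_n\|_F^2\le\|\Gamma_n\|^{1/2}(\Tr\Gamma_n)^{3/2}$ and $\Tr\Gamma_n\lesssim\|y_0\|^2$, so $\E\|\Gamma_n\|_F^2\lesssim p^{3/2}(\E\|\Gamma_n\|)^{1/2}$. In view of \eqref{eq:stein} and $p=O(N)$, it suffices to prove
\begin{equation}\label{eq:gamma}
\overline{\E\|\Gamma_n\|}=o(p).
\end{equation}

Fix $\eta>0$ and put $L=\lceil\eta N\rceil$. Let $w$ be a unit leading eigenvector of $\Gamma_n$, chosen as a function of $y_0,\dots,y_n$. Then
\begin{equation}\label{eq:split}
\E\|\Gamma_n\|=\E\big(w^\tp(\Sigma^{-1}y_0-\psi_n)\big)^2\le\E\|\psi_{n+L}-\psi_n\|^2+\E\big(w^\tp(\Sigma^{-1}y_0-\psi_{n+L})\big)^2 .
\end{equation}
The sequence $\psi_n$ is a martingale with $\E\|\psi_n\|^2\lesssim p$. So the first term on the right has average $\lesssim pL/N$.

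The second term is at most the mean squared error of any estimate of $w^\tp\Sigma^{-1}y_0$ based on $y_0,\dots,y_{n+L}$. Choose a polynomial within $\eta$ of $1/x$ on an interval containing the spectrum of $\Sigma$. To estimate its monomial of degree $q$, split $y_{n+1},\dots,y_{n+L}$ into $q$ groups of size $\lfloor L/q\rfloor$, with sample covariances $S_1,\dots,S_q$. Then
\[
w^\tp(S_1\cdots S_q-\Sigma^q)y_0=\sum_{i=1}^qw^\tp S_1\cdots S_{i-1}(S_i-\Sigma)\Sigma^{q-i}y_0 .
\]
For fixed $\eta$ we have $p=O(L)$, so by (G1) each summand has second moment $O(p/L)$. The second term in \eqref{eq:split} is therefore $\lesssim\eta^2p+o(p)$. Letting $N\to\infty$ and then $\eta\to0$ proves \eqref{eq:gamma}.

\subsection{Proof of Lemma \ref{lem:side}}

Write $Y_n=(y_1,\dots,y_n)$ and $\Sigma_n^Z=\E[\Sigma\mid Z,Y_n]$, and let $h$ denote differential entropy. The Gaussian logarithmic Sobolev inequality \cite{gross} bounds the relative entropy of a law with respect to $\mathcal N(0,\Sigma_n)$ by $\|\Sigma_n\|/2$ times its relative Fisher information. Applied to the law of $y_{n+1}$ given $Y_n$, whose covariance is $\Sigma_n$, it gives
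\[
h(y_{n+1}\mid Y_n)\ge\tfrac12\E\log\det(2\pi e\Sigma_n)-O(\E\|v_n\|^2).
\]
The maximum entropy property gives $h(y_{n+1}\mid Z,Y_n)\le\frac12\E\log\det(2\pi e\Sigma_n^Z)$. On bounded positive definite matrices $\log\det$ is strongly concave in the Frobenius norm, and $\E[\Sigma_n^Z\mid Y_n]=\Sigma_n$. Hence
\[
\E\|\Sigma_n^Z-\Sigma_n\|_F^2\lesssim\MI(Z;y_{n+1}\mid Y_n)+\E\|v_n\|^2 .
\]
Sum over $n<N$, and use the chain rule and Lemma \ref{lem:score}.

\section{Proofs of Lemmas \ref{lem:pilot} and \ref{lem:cond}}\label{app:pilot}

For symmetric $KM\times KM$ matrices $X,Y$, define operators $\cT^\pm(X,Y)$ on the space of dataset-wise matrices by
\begin{equation}\label{eq:T}
\langle U,\cT^\pm(X,Y)Z\rangle\triangleq\langle UX\pm XU^\tp,ZY\pm YZ^\tp\rangle=2\Tr(XU^\tp ZY)\pm2\Tr(XU^\tp YZ^\tp).
\end{equation}
For fixed $X$, and $S,\Sigma$ as in (G1), we claim that
\begin{equation}\label{eq:mask}
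\E\|\cT^\pm(X,S-\Sigma)\|\lesssim\|X\|\,n^{-0.495}.
\end{equation}
The first trace in \eqref{eq:T} defines an operator whose norm is at most a constant times the largest absolute entry of $(S-\Sigma)X$. This is handled by (G1) and by (G2) with $q$ large. The second trace defines an operator built from a fixed number of Hadamard products of $M\times M$ sub-blocks of $X$ and $S-\Sigma$. Each is handled by (G3), after stacking the two relevant sub-vectors and replacing the mask $Q$ by $\left[\begin{smallmatrix}0&Q\\Q^\tp&0\end{smallmatrix}\right]$.

\subsection{Proof of Lemma \ref{lem:cond}}

Let $S$ be the sample covariance of $s[1],\dots,s[n]$ and $\xi=\|\cT^+(C,S-C)\|$. By \eqref{eq:mask}, applied given $C$, we have $\E\xi\to0$. By \eqref{eq:F}, (A1) and (A2),
\[
\langle\Theta C+C\Theta^\tp,\Theta S+S\Theta^\tp\rangle\ge(2\gamma\kappa^{-2}-\xi)\|\theta\|^2\qquad\text{for all }\theta .
\]
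The left side is linear in $C$. Taking the conditional expectation given the samples replaces $C$ by $\hC_n$, and $\xi$ by a variable that tends to zero in probability. Moreover, $\|\Theta S+S\Theta^\tp\|_F\le2\|S\|\|\theta\|$. By (G1), with probability tending to one, $\|\Theta\hC_n+\hC_n\Theta^\tp\|_F\gtrsim\|\theta\|$ for all $\theta$. Now apply \eqref{eq:F} to $\hC_n$.

\subsection{Proof of Lemma \ref{lem:pilot}}

Divide the $b$ samples into three parts of length $\lfloor b/3\rfloor$. All choices below follow fixed measurable rules, and if a later step is undefined we return the whitening matrix.

\emph{Whitening.} On the first part, the mixtures in each dataset have the same row space as the sources. Choose an orthonormal basis as a function of this space, and apply to the dataset the $K\times K$ matrix that maps its rows to $\sqrt{\lfloor b/3\rfloor}$ times that basis. The data become $Rs[t]$, where the dataset-wise matrix $R$ does not depend on $A$. Each $R^{(m)}$ whitens a $K\times K$ sample covariance of the sources, so $\|R^{\pm1}\|\le\sqrt{2\kappa}$ except with probability exponentially small in $b$. We condition on such an $R$.

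\emph{An operator whose kernel separates.} Let $\Sigma=RCR^\tp$ and $\cL=\cT^-(\Sigma,\Sigma)\succeq0$. For $Z=RZ'R^{-1}$,
\[
Z\Sigma-\Sigma Z^\tp=R(Z'C-CZ'^\tp)R^\tp .
\]
The $(k,j)$ sub-block of $Z'C-CZ'^\tp$ is $\diag(z'_{kj})C_j-C_k\diag(z'_{jk})$, where $z'_{kj}\in\R^M$ collects the $(k,j)$ entries of the blocks of $Z'$. For $k\ne j$, use (A2) and \eqref{eq:F} with the pair $(z'_{kj},-z'_{jk})$. For $k=j$, use (A3). It follows that the kernel of $\cL$ is the $K$-dimensional space
\[
\cV=\{Z(z):z\in\R^K\},\qquad Z(z)^{(m)}\triangleq R^{(m)}\diag(z)(R^{(m)})^{-1},
\]
and that all other eigenvalues are $\gtrsim1$. In particular, the pseudo-inverse $\cL^+$ is bounded.

\emph{Its sample version.} Let $S_1,S_2$ be the sample covariances of $Rs[t]$ on the other two parts. Let $\widehat\cL$ be the symmetric part of $\cT^-(S_1,S_2)$, and $\cE=\widehat\cL-\cL$. Decompose
\[
\cT^-(S_1,S_2)-\cL=\cT^-(S_1,S_2-\Sigma)+\cT^-(S_1-\Sigma,\Sigma).
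\]
By \eqref{eq:mask} and (G2), $\|\cE\|\le b^{-0.49}$ with probability $1-O(b^{-2})$. The same decomposition, with (G1) and (G2), gives for each fixed $q$
\begin{equation}\label{eq:entry}
\E|\langle U,\cE Z\rangle|^q\lesssim b^{-q/2}\qquad\text{for fixed }U,Z\text{ with }\|U\|_F\lesssim1,\ \|Z\|\lesssim1 .
\end{equation}

Let $\widehat\cV$ be the eigenspace of the $K$ smallest eigenvalues of $\widehat\cL$. These eigenvalues have modulus at most $\|\cE\|$. For $Z\in\widehat\cV$, let $Z(z)$ be its orthogonal projection on $\cV$. Then $Z-Z(z)=\cL^+(\widehat\cL Z-\cE Z)$, so $\|Z-Z(z)\|_F\lesssim\|\cE\|\|Z\|_F$. Apply this bound also to $\widehat\cL Z\in\widehat\cV$, and recall that $\cL^+$ annihilates $\cV$. For $\|Z\|_F=\sqrt M$ we obtain $\|z\|\asymp1$ and
\[
\Big\|Z-Z(z)+\sum_{k}z_k\cL^+\cE Z(e_k)\Big\|_F\lesssim\|\cE\|^2\sqrt M\le b^{-0.98}\sqrt M ,
\]
where the $e_k$ are the coordinate vectors. Each entry of $\cL^+\cE Z(e_k)$ satisfies \eqref{eq:entry}. Put $\zeta_m=\|Z^{(m)}-Z(z)^{(m)}\|$. Since $M=O(b)$, there is an event of probability $1-O(b^{-2})$ on which, for any data-dependent choice of such a $Z$, $\max_m\zeta_m\le b^{-0.45}$, and over which the expectation of $\sum_m\zeta_m^4$ is $\lesssim M/b^2$.

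\emph{Extraction.} Choose $Z\in\widehat\cV$ with $\|Z\|_F=\sqrt M$ to maximize the smallest distance between the real parts of the eigenvalues of $Z^{(1)}$. The projection maps $\widehat\cV$ onto $\cV$, so some candidate has distinct, equally spaced $z_k$ with spacing $\gtrsim1$. By continuity of eigenvalues, the chosen $z$ also has gaps $\gtrsim1$. Every $Z^{(m)}$ therefore has simple real eigenvalues. Take its unit left eigenvectors, in increasing order of the eigenvalues, as the demixing rows for the whitened data. Up to signs, they are within $O(\zeta_m)$ of the normalized rows of $(R^{(m)})^{-1}$, in an order that does not depend on $m$. The resulting global matrix $G_0$ has the form $J(I+\Theta)D$, with $\|\Theta^{(m)}\|\lesssim\zeta_m$ and $\|D^{\pm1}\|\le2\sqrt\kappa$. On the exceptional events, redefine $G_0=I$.

\emph{Dithering.} Finally, multiply the estimate on the left by $I+\Xi$, where $\Xi$ is dataset-wise with independent entries uniform on $[-1/b,1/b]$. Then $G\triangleq(I+\Xi)G_0$ satisfies \eqref{eq:pilot}. Its $K^2M$ entries are bounded, so $h(G)\lesssim M$, whereas $h(G\mid G_0,C)\ge-O(M\log b)$. Hence $\MI(G;C)\lesssim M\log b$.

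\section{Proof of Proposition \ref{prop:main}}\label{app:main}

We argue along an arbitrary sequence of dimensions, priors and estimates, which gives the stated uniformity. Put $N=Vb$ and $L=\lceil\sqrt b\rceil$.

\subsection{Choice of $n$}

We use two random dataset-wise matrices $G$. One is the pilot matrix of Lemma \ref{lem:pilot}. The other is the mixing matrix $(I+\Theta)^{-1}$, where the entries of $\theta$ are independent of each other and of $(C,s)$, with density $\tau^{-1}\cos^2(\pi x/2\tau)$ on $[-\tau,\tau]$ and $\tau=b^{-1/3}$. In both cases $G^{\pm1}$ are bounded and $\MI(G;C)\lesssim M\log b$. The samples $s[1],s[2],\dots$ below exclude the pilot's block, so they are independent of $G$ given $C$.

By data processing, $\MI(G;s[1],\dots,s[N])\lesssim M\log b$. For $Y=(Gs[1],\dots,Gs[N])$ we have $\MI(G;Y)\le\MI(G;C)+\MI(G;Y\mid C)$. Round the entries of $G$ to multiples of $1/N$. This leaves $N^{O(M)}$ possible matrices, and changes the law of $Y$ given $(G,C)$ by $O(M/N)$ in relative entropy. Comparison with the uniform mixture over the rounded matrices gives $\MI(G;Y\mid C)\lesssim M\log b$.

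Lemma \ref{lem:side} therefore applies with $Z=G$, both to $s[t]$ and to $Gs[t]$. Let $\hC_n^G\triangleq\E[C\mid G,s[1],\dots,s[n]]$. This is a martingale, so $\sum_{n<N}\E\|\hC^G_{n+L}-\hC^G_n\|_F^2\lesssim LM$. The window $(V-2)b\le n<(V-1)b$ contains a fixed fraction of the indices below $N$. We can thus choose $n$ in it such that, for both matrices $G$,
\begin{align}
\E\|\hC^G_{n+L}-\hC_n\|_F^2&=o(M),\label{eq:c1}\\
\E\big\|\E[GCG^\tp\mid Gs[1],\dots,Gs[n]]-G\hC_nG^\tp\big\|_F^2&=o(M),\label{eq:c2}\\
\E\|v_n\|^2&=o(M),\label{eq:c3}
\end{align}
where $v_n$ is the vector of Lemma \ref{lem:score} for $\Sigma=C$. By Jensen's inequality, \eqref{eq:c1} also holds with $\hC_{n+1}$ or $\hC_{n+L}$ in place of $\hC^G_{n+L}$.

\subsection{Four Tools}

\emph{1) Replacing weights.} Call a random $d\times d$ matrix \emph{tame} if all its rows and columns have $\ell^1$-norm $\lesssim1$. Such a matrix is bounded on $\ell^2$ and on $\ell^4$. Call a tame matrix $X$ \emph{negligible} if $\E|X|_1=o(M)$. The blocks of $H(P,C)$ are $P_k\circ C_j$ and the diagonal parts of $P_kC_k$. By the Cauchy-Schwarz inequality, $H(P,C)$ is tame for bounded $P,C$, and $|H(P,C)|_1\lesssim\|P\|_F\|C\|_F$. Consequently, $F(C')-F(C'')$ is negligible whenever $C',C''$ and their inverses are bounded and $\E\|C'-C''\|_F^2=o(M)$.

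Let $w$ be a random vector with $\E\|w\|_4^4\lesssim M$; no independence is assumed. If $X$ is negligible, and $F',F''$ are symmetric and tame with a negligible difference, then
\begin{equation}\label{eq:schur}
\E\|Xw\|^2=o(M),\qquad\E\|(\varphi(F')-\varphi(F''))w\|^2=o(M).
\end{equation}
Indeed, let $\alpha_i\lesssim1$ be the column $\ell^1$-norms of $X$. Then $\|Xw\|^2\lesssim\sum_i\alpha_iw_i^2\lesssim|X|_1^{1/2}\|w\|_4^2$, which gives the first claim. For a fixed polynomial $q$, telescoping shows that $q(F')-q(F'')$ is negligible. Uniform approximation of $\varphi$ by polynomials then gives the second claim.

By the Hoffman-Wielandt inequality we also have
\begin{equation}\label{eq:trace}
|\Tr\varphi(F')-\Tr\varphi(F'')|\lesssim\sqrt M\,\|F'-F''\|_F
\end{equation}
for all symmetric $F',F''$. Note that $\|X\|_F^2\lesssim|X|_1$ for tame $X$.

\emph{2) Sign symmetry.} Changing the sign of one SCV at one time, $s_k[t]\mapsto-s_k[t]$, preserves the joint law of $(C,s)$. It also leaves unchanged the posterior of $C$ given any set of source samples. Consider vectors $W_t\off(P_ts[t]s[t]^\tp)$, where $W_t$ and the source-wise $P_t$ are functions of such posteriors. The $(k,j)$ entries of $\off(P_ts[t]s[t]^\tp)$ are odd under this sign change, and all factors belonging to other times are even. So these vectors are orthogonal in $L^2$ for distinct $t$.

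\emph{3) The covariance error is spread out.} Put $\Delta=C-\hC_n$ and $\hP=\hC_n^{-1}$. Let $X,Y$ be bounded $M\times M$ functions of $s[1],\dots,s[n]$, and let $Z$ be any bounded random matrix. Then
\begin{equation}\label{eq:spread}
\E\|(X\Delta_kY)\circ Z\|_F^2=o(M).
\end{equation}
To see this, write $\Delta=(\hC_{n+L}-\hC_n)+(C-\hC_{n+L})$. The first part is handled by \eqref{eq:c1}. For the second, let $S$ be the sample covariance of $s_k[n+1],\dots,s_k[n+L]$. Then $X(C-\hC_{n+L})_kY$ equals $X(C_k-S)Y$ minus its conditional expectation given the $n+L$ samples. By (G1) and (G2), its largest absolute entry tends to zero in $L^2$. Since $\|Z\|_F^2\lesssim M$, \eqref{eq:spread} follows.

\emph{4) The variance of one term.} Let $u=\off(\hP s[n+1]s[n+1]^\tp)$. Then
\begin{equation}\label{eq:var}
\E\|\varphi(F(\hC_n))u\|^2=d\,\beta_\Pi(n)+o(M).
\end{equation}
Given $C$ and the first $n$ samples, $u$ has mean zero and covariance $Q(C,C)$. Here $Q(C,C')$ is bilinear. Its $(kj,kj)$ block is $(\hP_kC_k\hP_k)\circ C'_j$, its $(kj,jk)$ block is $(\hP_kC_k)\circ(C'_j\hP_j)$, and its other blocks vanish. We have $Q(\hC_n,\hC_n)=F(\hC_n)$. The terms linear in $\Delta$ have zero mean given the $n$ samples, and $\E\|Q(\Delta,\Delta)\|_F^2=o(M)$ by \eqref{eq:spread}. So the left side of \eqref{eq:var} is $\E\Tr[\varphi(F(\hC_n))^2F(\hC_n)]+o(M)$, and Lemma \ref{lem:cond} completes the argument.

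\subsection{Proof of (a)}

We may give the estimate $n+1$ samples. Bound the supremum in \eqref{eq:isr} from below by the average over the random matrix $A=(I+\Theta)^{-1}$ defined above.

\emph{Reduction to squared error.} We extract an estimate $\hth$ from $\hB$. If the rows of $\hB^{(m)}$ have their largest absolute entries in distinct positions, reorder and scale them so that these entries form a unit diagonal, and clip the other entries to $[-\tau,\tau]$. This defines $\widehat\Theta^{(m)}$. Otherwise set $\widehat\Theta^{(m)}=0$.

Let $\lambda_m$ be the inner sum in \eqref{eq:isr} for dataset $m$, minimized over its own permutation. We claim that $\|\widehat\Theta^{(m)}-\Theta^{(m)}\|_F^2\le(1+O(\tau))\lambda_m$. This is trivial if $\lambda_m\ge4K^2\tau^2$. Otherwise, the rows of $\hB^{(m)}$ are multiples of $(e_k+\epsilon_k)^\tp(I+\Theta^{(m)})$, where $\epsilon_{kk}=0$ and $\sum_k\|\epsilon_k\|^2=\lambda_m$. After scaling, the $j$-th entry of such a row is $\Theta^{(m)}_{kj}+\epsilon_{kj}+O(\tau\|\epsilon_k\|)$, and clipping only reduces the error. This proves the claim, so
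\begin{equation}\label{eq:reduce}
d\int\ISR(\hB,C)\,d\Pi\ge(1-o(1))\,\E\|\hth-\theta\|^2 .
\end{equation}

\emph{Integration by parts with a data-dependent weight.} Let $C^x$ be the source-wise part of $\E[ACA^\tp\mid x[1],\dots,x[n]]$, and let $W=\varphi(F(C^x))$. By \eqref{eq:c2} and $\|A-I\|\to0$, we have $\E\|C^x-\hC_n\|_F^2=o(M)$. By \eqref{eq:trace}, $\E\Tr W=d\,\beta_\Pi(n)+o(M)$.

Let $g$ be the gradient in $\theta$ of the log-density of $(\theta,x[1],\dots,x[n+1])$ given $C$. Both $\hth$ and $W$ are bounded and are computed without knowledge of $\theta$. The prior density vanishes on the boundary of its support. Therefore
\begin{equation}\label{eq:ibp}
\E\Tr W=\E\big[(\hth-\theta)^\tp Wg\big].
\end{equation}
The vector $g$ is the sum of the prior's score and $\off\big(\sum_t(I-C^{-1}s[t]s[t]^\tp)A^\tp\big)$. The entries of the sum over $t$ are centered, with variance $O(n)$. So $g$ differs from $-\sum_t\off(C^{-1}s[t]s[t]^\tp)$ by a vector of mean square $\lesssim M\tau^{-2}+nM\tau^2=o(nM)$.

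In the leading term of \eqref{eq:ibp}, we may replace $C^{-1}s[t]$ by its conditional expectation given $\theta$ and all $n+1$ source samples. This equals $\hC_{-t}^{-1}s[t]+v[t]$, where $\hC_{-t}$ is the posterior mean from the other $n$ samples and $v[t]$ is distributed as $v_n$. By sign symmetry, $\sum_t\off(v[t]s[t]^\tp)$ has mean square $(n+1)\E\|\off(v[1]s[1]^\tp)\|^2$. The coordinates of $v[1]$ have bounded fourth moments. Truncating the coordinates of $s[1]$ at a level $\ell\geq1$ therefore bounds the last expectation by a constant times $\ell^2\E\|v_n\|^2+M/\ell$. By \eqref{eq:c3}, this is $o(M)$ if $\ell\to\infty$ slowly.

Put $u_t=\off(\hC_{-t}^{-1}s[t]s[t]^\tp)$ and $U=\sum_tu_t$. The Cauchy-Schwarz inequality now gives
\begin{equation}\label{eq:cs}
\E\Tr W\le\big(\E\|\hth-\theta\|^2\big)^{1/2}\Big[\big(\E\|WU\|^2\big)^{1/2}+o(\sqrt{nM})\Big].
\end{equation}
We have $\E\|u_t\|_4^4\lesssim M$. Sign symmetry and Khintchine's inequality give $\E\|U/\sqrt n\|_4^4\lesssim M$. Using in turn \eqref{eq:schur}, sign symmetry with exchangeability, \eqref{eq:schur} again, and \eqref{eq:var}, we get
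\begin{align*}
\E\|WU\|^2&=\E\|\varphi(F(\hC_{n+1}))U\|^2+o(nM)=(n+1)\,\E\|\varphi(F(\hC_{n+1}))u_{n+1}\|^2+o(nM)\\
&=(n+1)\,\E\|\varphi(F(\hC_n))u_{n+1}\|^2+o(nM)=nd\,\beta_\Pi(n)+o(nM).
\end{align*}
Hence \eqref{eq:cs} yields $n\E\|\hth-\theta\|^2\ge d(\beta_\Pi(n)-o(1))$. With \eqref{eq:reduce}, this proves (a).

\subsection{Proof of (b)}

Now $G=J(I+\Theta)D$ is the pilot matrix. The loss is at most $1$, so we may assume $y[t]=Gs[t]$ at a cost of $O(b^{-2})$. As the guess rule, take the source-wise part of $\E[GCG^\tp\mid y[1],\dots,y[n]]$. By \eqref{eq:pilot} its spectrum is admissible for large $b$. Steps 3 and 4 of the estimate commute with a simultaneous relabeling of the outputs and the guesses, so we omit $J$.

Fix a block $f$, and let $\hC_f$ be the posterior mean of $C$ from the $n$ source samples that underlie $\check C_f$. Put $P'=(D\hC_fD)^{-1}$ and $F'=F(D\hC_fD)$. By \eqref{eq:c2} and $\|\Theta\|\to0$,
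\begin{equation}\label{eq:guess}
\E\|\check C_f-D\hC_fD\|_F^2=o(M).
\end{equation}
This is the only property of the rule that we use. Write $w\approx w'$ if $\E\|w-w'\|^2=o(M/b)$.

Let $\Lambda$ be the diagonal $d\times d$ matrix with $\Lambda\off(X)=\off(D^{-1}XD)$. Then $\|\Lambda^{\pm1}\|\le9\kappa$, and \eqref{eq:H} gives $F'=\Lambda F(\hC_f)\Lambda$. Define
\[
\bar u_f\triangleq\frac1b\sum_{t\in\text{block }f}\off\big(\hC_f^{-1}s[t]s[t]^\tp\big).
\]

Condition on $C$, $G$ and the $n$ training samples. The summands of $r_f$ are then independent, with mean
\[
H(\check C_f^{-1},DCD)\theta+\off(\check C_f^{-1}\Theta DCD\Theta^\tp).
\]
The entries of the second term are $O(b^{-4/5})$. Each summand of $r_f$ differs from the corresponding summand $\off(P'Ds[t]s[t]^\tp D)$ of $\Lambda\bar u_f$, which is centered, by a vector of conditional mean square $\lesssim\|\check C_f^{-1}-P'\|_F^2+\|\Theta\|_F^2$. Hence
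\[
r_f\approx H(\check C_f^{-1},DCD)\theta+\Lambda\bar u_f .
\]

Next we show that the first term is $\approx F'\theta$, although $C$ need not be close to $\hC_f$. Adjoin $L$ fresh source samples, and let $S$ be the source-wise part of their sample covariance. Let $C^+$ be the posterior mean of $C$ given $G$, the training samples and the fresh samples. Then
\[
H(\check C_f^{-1},DCD)-F'=H(\check C_f^{-1}-P',DCD)+H\big(P',D(C^+-\hC_f)D\big)+H\big(P',D(C-C^+)D\big).
\]
The first two matrices are negligible, by \eqref{eq:guess} and \eqref{eq:c1}. By \eqref{eq:pilot}, we may apply \eqref{eq:schur} to them with $w=\sqrt b\,\theta$. The third matrix maps $\theta$ to $\xi$ minus its conditional expectation given the variables that define $C^+$, where $\xi=H(P',D(C-S)D)\theta$. By \eqref{eq:H} and (G1), each entry of $\xi$ has second moment $\lesssim b^{-4/5}/L=o(1/b)$. Therefore
\[
r_f\approx F'\theta+\Lambda\bar u_f .
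\]

Each of $\sqrt b\,\theta$, $\sqrt b\,F'\theta$ and $\sqrt b\,\bar u_f$ satisfies $\E\|\cdot\|_4^4\lesssim M$. So by \eqref{eq:schur} and \eqref{eq:guess}, we may replace the weight $\varphi(F(\check C_f))$ by $\varphi(F')$. On the event $F(\hC_f)\succeq\gamma_1I$ we have $F'\succeq\gamma_0I$, and $\varphi$ is the exact inverse of both matrices. The complementary event has vanishing probability by Lemma \ref{lem:cond}, and contributes $o(M/b)$ by the fourth-moment bounds. Consequently,
\[
\Lambda\big(\varphi(F(\check C_f))r_f-\theta\big)\approx\varphi(F(\hC_f))\bar u_f .
\]

Average this relation over the $V$ blocks. The right side becomes an average of $Vb$ terms, which are orthogonal by sign symmetry, also across different blocks. By \eqref{eq:var},
\[
\E\|\Lambda(\hth-\theta)\|^2=\frac{d\,\beta_\Pi(n)}{Vb}+o(M/b).
\]
Clipping does not increase the error in any coordinate. The final global matrix is $(I-\widehat\Theta)(I+\Theta)D$, and its ratios in \eqref{eq:isr} are the entries of $\Lambda(\theta-\hth)$ up to $O(b^{-4/5})$. This proves (b).

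\subsection{Proof of (c)}

Let $X=(C^{-1}-\hP)C(C^{-1}-\hP)\succeq0$. Expanding gives $C^{-1}-\hP=X-\hP\Delta\hP$. By \eqref{eq:F}, $F(C)-F(\hC_n)$ is block diagonal, and its block $kj$ is
\[
X_k\circ C_j-(\hP_k\Delta_k\hP_k)\circ C_j+\hP_k\circ\Delta_j .
\]
By \eqref{eq:spread}, the last two terms have mean squared Frobenius norm $o(M)$. The first terms form a bounded matrix $E\succeq0$ with $\Tr E\asymp\Tr X\asymp\|\Delta\|_F^2$. By \eqref{eq:trace} and $\gamma_0\le\gamma$,
\[
d\int\cB\,d\Pi=\E\Tr\varphi\big(F(\hC_n)+E\big)+o(M).
\]
On the event of Lemma \ref{lem:cond},
\[
\Tr\varphi(F(\hC_n))-\Tr\varphi\big(F(\hC_n)+E\big)=\int_0^1\Tr\big[(F(\hC_n)+xE)^{-2}E\big]dx\asymp\Tr E ,
\]
with constants depending only on $K,\kappa,\gamma_1$. The complementary event contributes $o(M)$. Taking expectations proves (c).

\section{Proof of Corollary \ref{cor:iw}}\label{app:iw}

\emph{Hadamard products.} Let $X,Y$ be bounded symmetric matrices with fixed spectra, whose eigenvector matrices are Haar distributed and either independent or equal. We claim that $\|X\circ Y-\E(X\circ Y)\|\to0$ in probability.

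For $g,h$ in the unit ball, $g^\tp(X\circ Y)h=\Tr(\diag(g)X\diag(h)Y)$ is a Lipschitz function of the eigenvector matrices, with constant $\lesssim\omega\triangleq\min(\|g\|_\infty,\|h\|_\infty)$. By concentration on the special orthogonal group \cite{meckes}, it deviates from its mean by more than $\eta$ with probability at most $2\exp(-c'M\eta^2/\omega^2)$, for a constant $c'>0$. Every unit vector is the sum of a vector with entries at most $M^{-1/4}$ in modulus and a vector with at most $\sqrt M$ nonzero entries. For fixed $\eta$, these two subsets of the unit ball have $\eta$-nets of sizes $e^{O(M)}$ and $e^{O(\sqrt M\log M)}$. A union bound proves the claim.

\emph{Membership in $\cC$.} By the Marchenko-Pastur and Bai-Yin theorems \cite{bai}, the extreme eigenvalues of $C_k$ have positive finite limits. The normalized traces of $C_k$, $C_k^2$ and $C_k^{-1}$ tend to $1$, $1/(1-r)$ and $1/(1-r)$. Apply the claim conditionally on the spectra. For $k\ne j$, we obtain $\|C_k^{-1}\circ C_j-I/e_0\|\to0$. By \eqref{eq:F}, this gives (A2) and $\cB(C)\to e_0/(1-e_0^2)$ in probability.

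The left side of (A3) equals $2g^\tp(C_k^2\circ I-C_k\circ C_k)g$. The conditional mean of $C_k\circ C_k$ has the form $\alpha I+\alpha'\mathbf 1\mathbf 1^\tp$, with $\alpha'\ge0$ and $\alpha+\alpha'\to1$. For $g$ with zero sum, the left side of (A3) is thus at least $(2r/(1-r)-o(1))\|g\|^2$. Hence $\Pr\{C\in\cC\}\to1$.

\emph{The posterior mean.} Before conditioning on $\cC$, conjugacy gives the posterior mean
\[
\bar C_k=\Big(aI+\sum_{t\le n}s_k[t]s_k[t]^\tp\Big)\Big/(a+n).
\]
Since $\E\|C\|_F^2\lesssim M$, conditioning on an event of probability $1-o(1)$ changes it by $o(\sqrt M)$ in Frobenius norm, in probability. By \eqref{eq:trace}, we may use $\bar C$ to compute the limit of $\beta_\Pi(n)$.

Let $M/n\to\tilde c\in(0,\infty)$, and write the samples of the $k$-th SCV as the columns of $C_k^{1/2}Y_k$, with $Y_k$ standard Gaussian. Then
\[
\Tr\bar C_k^{-1}=\frac{a+n}a\Tr\big[Z_k^\tp(Z_kZ_k^\tp+Y_kY_k^\tp)^{-1}Z_k\big].
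\]
The last trace is the sum of $\nu$ diagonal entries of a uniformly random projection of rank $M$ in $\R^{\nu+n}$. It therefore equals $M\nu/(\nu+n)+o(M)$ in probability. It follows that $M^{-1}\Tr\bar C_k^{-1}\to1/e_{\tilde c}$. Also $M^{-1}\Tr\bar C_k\to1$.

The $\bar C_k$ are independent and orthogonally invariant. With probability tending to one, they and their inverses are bounded. The claim gives $\|\bar C_k^{-1}\circ\bar C_j-I/e_{\tilde c}\|\to0$ for $k\ne j$, so $\beta_\Pi(n)\to e_{\tilde c}/(1-e_{\tilde c}^2)$. This limit is continuous in $\tilde c$, and Theorem \ref{thm:bayes} with $\varepsilon\to0$ gives the first limit of the corollary.

\emph{The shrinkage guess.} Before dithering, the pilot's outputs have unit sample power on its whitening part. The diagonal entries of $C$ tend to $1$ uniformly, by the claim with $Y=I$. Hence $\|D^2-I\|\to0$ in probability, and the unclipped shrinkage guess differs from $D\bar CD$ by $o(1)$ in spectral norm. Clipping is the Frobenius projection onto a bounded convex set that contains $D\hC_fD$. So \eqref{eq:guess} holds, and the proof of Proposition \ref{prop:main}(b) applies to this rule.

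\end{document}
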